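# The Price of Client Drift in Bits: Near-Optimal Smooth Convex Federated Learning of ℓ1-Bounded Models via Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic-net penalties were proposed as a single remedy for communication cost and client drift in federated learning. We determine how far any protocol can overcome both. We assume convex $\beta$-smooth losses, full participation, a model of $\ell_1$-norm at most $R$ that is $\varepsilon/2$-optimal, and local gradients of root-mean-square norm at most $\zeta$ at the optimum. Let $N=\beta R^2/\varepsilon$ lie between an absolute constant and the dimension $d$, and let $D=\min\{d,\,N+\zeta^2R^2/\varepsilon^2\}$. Up to logarithmic factors, the number of bits per client needed for all parties to obtain an $\varepsilon$-optimal model is $N$ with shared randomness, $\sqrt{ND}$ for deterministic protocols with two clients, and $D$ for deterministic protocols with at least $C\log^2D$ clients. One elastic-net method with exact local solves attains all three bounds, counting uplink and downlink, in $O(\sqrt N)$ rounds whatever the drift. The lower bounds allow arbitrary messages, local computation and interaction.

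## 1 Introduction

In federated learning (FL), a server and $m$ clients minimize an average of losses that remain with the clients. Two obstacles shape the design of FL methods. Models are too large to be sent repeatedly, and clients with different data pull toward different minimizers. The latter effect is called client drift.

Kim et al. (2022) proposed FedElasticNet to remove both obstacles together. An $\ell_2$ penalty controls drift, while an $\ell_1$ penalty and a threshold sparsify the messages. Their evidence for the communication savings is experimental, and their convergence bound contains two extra terms caused by the $\ell_1$ penalty.

This leaves the underlying question open. Can a deterministic rule such as thresholding be cheap and insensitive to drift at the same time? If not, how many bits does drift cost?

**Contributions.** We answer this question for smooth convex losses that have a near-optimal model of bounded $\ell_1$-norm, in the high-dimensional regime $N\le d$. Table 1 summarizes the answer.

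(i) We give an elastic-net method, FedCarry, that has no error floor and needs only the accelerated number of rounds. Apart from a logarithmic number of synchronization steps, it uses $O(N\log d)$ bits per client over the entire run.

(ii) We prove that drift has an unavoidable price for deterministic protocols. With polylogarithmically many clients or more, plain thresholding is optimal up to logarithms among all such protocols. The proof rests on a geometric theorem about sums of difference sets of exponentially small relative volume.

(iii) We show that two clients behave differently. Their optimal cost is the geometric mean of the randomized cost and the many-client cost.

| Protocols | Bits per client | $\zeta^2\ge\beta\varepsilon$, $d$ large | Unbounded drift |
|---|---|---|---|
| Shared randomness, $m\ge2$ | $N$ | $\beta R^2/\varepsilon$ | $N$ |
| Deterministic, $m=2$ | $\sqrt{ND}$ | $\sqrt\beta\,\zeta R^2/\varepsilon^{3/2}$ | $\sqrt{Nd}$ |
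| Deterministic, $m\ge C\log^2D$ | $D$ | $\zeta^2R^2/\varepsilon^2$ | $d$ |

*Table 1: Optimal communication under the assumptions of Section 3, up to powers of $\log(md)$.*

## 2 Related Work

FedDyn (Acar et al., 2021) corrects drift with a linear term that is updated in every round. Under full participation it is a form of ADMM, and our telescoping argument follows the usual ergodic analysis of ADMM (He & Yuan, 2012). We initialize the linear term as in DANE (Shamir et al., 2014). These methods send dense vectors.

Error feedback keeps the unsent part of a message for later rounds (Seide et al., 2014). Our rounding rule is close to that of Ström (2015). Gao et al. (2025) combine error feedback with acceleration, but for sparsifiers their bound on total communication is still at least $d$ times the accelerated round count. Richtárik et al. (2023) prove savings for greedy sparsification when each feature belongs to few clients.

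Acharya et al. (2019) learn $\ell_1$-bounded models from IID data with communication logarithmic in $d$, using random sparsification. Dvurechensky et al. (2018) need $\tilde O(N)$ random directional derivatives in $\ell_1$ geometry. With a shared seed, their method essentially gives the bit count in the first row of Table 1, so we regard that row as the baseline. Our version uses CountSketch (Charikar et al., 2004). Our main contribution is the two deterministic rows.

Deterministic linear sketches need $\Omega(d)$ measurements for $\ell_2$ sparse recovery (Cohen et al., 2009). Hosseini et al. (2019) use additive combinatorics to reduce protocols to linear sketches when the number of players is about the dimension. Kamath et al. (2021) prove an $\Omega(\sqrt d)$ space bound for deterministic $\ell_2$ heavy hitters using about $\sqrt d$ players. For unbounded drift, we obtain $\sqrt d$ with two clients and nearly $d$ per client with $O(\log^2d)$ clients.

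Two tools are adapted from elsewhere. The two-client code is a padded random partition with exponential shifts, in the spirit of Miller et al. (2013). Lemma A.4 is an approximate version of the softmax coupling that Hua et al. (2026) used to settle Talagrand's convexity conjecture.

## 3 Proposed Method: FedCarry

Client $k\in[m]$, where $m\ge2$, holds a loss $L_k:\mathbb R^d\to\mathbb R$. Write $\mathcal R=\frac1m\sum_kL_k$, and let $\|\cdot\|$ be the Euclidean norm. All parties know the parameters in the following assumptions.

- **(A1)** Each $L_k$ is convex with $\beta$-Lipschitz gradient, and $\mathcal R$ has a minimizer $\theta_*$. We write $\operatorname{gap}(\theta)=\mathcal R(\theta)-\mathcal R(\theta_*)$.
- **(A2)** Some $u$ satisfies $\|u\|_1\le R$ and $\operatorname{gap}(u)\le\varepsilon/2$.
- **(A3)** $\frac1m\sum_k\|\nabla L_k(\theta_*)\|^2\le\zeta^2$, where $\zeta\in[0,\infty]$.

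The algorithm also takes a bound $S\in(0,R]$ on $\|u\|$. The choice $S=R$ is always valid, and the lower bounds assume no smaller one. Set
$$N=\frac{\beta R^2}{\varepsilon},\qquad D=\min\Big\{d,\ N+\frac{\zeta^2R^2}{\varepsilon^2}\Big\}.$$
Throughout, $N_0\le N\le d$ for a sufficiently large absolute constant $N_0$. The letters $c,C$ denote positive absolute constants.

The server holds no data. In each round, every client sends it a message and receives a reply. Messages are self-delimiting bit strings, so silence and timing carry no information. A protocol has **cost $B$** if, on every instance, it sends at most $mB$ bits in total and all parties output the same $\hat\theta$ with $\operatorname{gap}(\hat\theta)\le\varepsilon$. A randomized protocol has a shared random string and must do this with probability at least $2/3$.

**FedCarry.** Let $Q_\tau$ round each coordinate toward zero to a multiple of $\tau$. The vector $Q_\tau(y)$ is a sum of $\|Q_\tau(y)\|_1/\tau$ *pulses* $\pm\tau e_i$. It is sent as a list of pulses followed by an end symbol, at $O(\log d)$ bits per symbol.

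> **Algorithm 1: FedCarry**
>
> Set $x=0$. Let $J$ be the least integer with $2^J\varepsilon\ge\varepsilon+\beta S^2$. For $\Delta=2^J\varepsilon,2^{J-1}\varepsilon,\dots,2\varepsilon$:
>
> 1. Set $T=\lceil32\sqrt{\beta S^2/\Delta}\rceil$, $\lambda_1=\frac{\Delta}{16R}$, $\lambda_2=\frac{64\beta}{T}$ and $\tau=\frac{\lambda_1}{24\lambda_2}$.
> 2. *Synchronize:* all parties obtain a common $\hat g$ with $\|\hat g-\nabla\mathcal R(x)\|_\infty\le\lambda_1/4$.
> 3. Set $h_k^0=\nabla L_k(x)-\hat g$ and $\theta^0=r=r_k=0$.
> 4. For $t=1,\dots,T$:
>    - Client $k$ computes
>    $$\theta_k^t=\arg\min_\theta\ L_k(\theta)-\langle h_k^{t-1},\theta\rangle+\tfrac{\lambda_2}{2}\|\theta-\theta^{t-1}\|^2+\lambda_1\|\theta\|_1 .$$
>    - It sends $q_k^t=Q_\tau(r_k+\theta_k^t)$ and sets $r_k\leftarrow r_k+\theta_k^t-q_k^t$.
>    - With $\bar q^t=\frac1m\sum_kq_k^t$, the server sends $\theta^t=Q_\tau(r+\bar q^t)$ and sets $r\leftarrow r+\bar q^t-\theta^t$.
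>    - Client $k$ sets $h_k^t=h_k^{t-1}-\lambda_2(\theta_k^t-\theta^t)$.
> 5. Set $x=\frac1T\sum_{t=1}^T\theta^t$.
>
> Output the final $x$.

Compared with FedElasticNet, the $\ell_1$ penalty is centered at the initial model, rounding remainders are carried over on both links, and the method is restarted in stages. The $\ell_1$ penalty has two roles. It absorbs the rounding error, which is small only in $\ell_\infty$, and it bounds the number of pulses.

**Convergence Analysis.** Drift enters only through Step 2.

**Theorem 3.1.** *Assume (A1) and (A2) with $\|u\|\le S$, and suppose that every synchronization succeeds. Then Algorithm 1 outputs an $\varepsilon$-optimal model. Over all stages, Step 4 takes $O(1+\sqrt{\beta S^2/\varepsilon})$ rounds and $O(mN\log d)$ bits.*

**Theorem 3.2.** *Assume also (A3). Step 2 can be implemented in at most two rounds so that Algorithm 1 has cost*

*(a) $O(D\log d\,\log(md))$, deterministically;*

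*(b) $O(N\log d\,\log(md))$, with shared randomness;*

*(c) $O(\sqrt{ND}\log d)$, deterministically, if $m=2$.*

The implementations in (a) and (b) are explicit. The one in (c) uses a codebook of exponential size.

## 4 Lower Bounds

**Theorem 4.1.** *Suppose that a protocol has cost $B$ on the class (A1)–(A3), with $N_0\le N\le d$.*

*(a) $B\ge cN$, even with shared randomness.*

*(b) If the protocol is deterministic, then $B\ge c\min\{D,\sqrt{mND}\}$.*

*(c) If it is deterministic and $m\ge C\log^2D$, then $B\ge cD/\log^5D$.*

Theorems 3.2 and 4.1 give Table 1. By part (b), its last row also holds whenever $m\ge1+\zeta^2/(\beta\varepsilon)$.

For (b) and (c), we pair the clients and give each pair opposite linear terms, so that their drifts cancel. A short transcript is then shared by a large set $A_j$ of linear terms for each pair $j$. Mixing inputs within these sets produces any global linear term in $\frac1m\sum_j(A_j-A_j)$ without changing the transcript. The protocol fails if this sumset contains a vector with small Euclidean norm and one large coordinate.

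A single difference set contains such a vector only up to an error, and this error accounts for the square root in (b). With polylogarithmically many sets, the errors can be corrected one scale at a time.

## 5 Conclusion

For smooth convex FL with $\ell_1$-bounded models, the accelerated round count is attainable under any drift. With shared randomness, drift costs no bits beyond logarithmic factors. Without it, drift has a polynomial price, and a thresholded elastic net pays essentially the least possible price once there are polylogarithmically many clients. For $3\le m<\min\{C\log^2D,\,D/N\}$, our deterministic bounds leave a gap between $\sqrt{mND}$ and $D$. Stochastic gradients and partial participation are not covered.

## A Proof

### A.1 Definition

We write $y(i)$ for a coordinate, $\operatorname{avg}$ for an average, and $G$ for a standard Gaussian vector. Co-coercivity of the gradients gives
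$$\operatorname{avg}_k\|\nabla L_k(\theta)-\nabla L_k(\theta_*)\|^2\le2\beta\operatorname{gap}(\theta).\tag{1}$$
Hence $\|\nabla\mathcal R(\theta)\|^2\le2\beta\operatorname{gap}(\theta)$, and smoothness yields
$$\sqrt{\operatorname{gap}(\theta+y)}\le\sqrt{\operatorname{gap}(\theta)}+\sqrt{\beta/2}\,\|y\|.\tag{2}$$
Rounding toward zero satisfies
$$\|y-Q_\tau y\|_\infty\le\tau,\qquad\|Q_\tau y\|_1+\|y-Q_\tau y\|_1=\|y\|_1,\qquad\frac{\|Q_\tau y\|_1}{\tau}\le\frac{\|y\|^2}{\tau^2}.\tag{3}$$

We use three known results in $\mathbb R^n$.

**(F1)** (Hargé, 2004.) If $X$ has a log-concave density with respect to the standard Gaussian measure, then $\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(G)$ for all convex $\varphi$.

**(F2)** (Matrix Bernstein; Tropp, 2012.) Let $Z_j\preceq I$ be independent, centered, symmetric $n\times n$ matrices with $\sum_j\mathbb EZ_j^2\preceq vI$. Then $\Pr[\lambda_{\max}(\sum_jZ_j)\ge v]\le ne^{-3v/8}$.

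**(F3)** (Gaussian smoothing identities; see Payaró & Palomar, 2009.) Let $X$ be bounded and independent of $G$, and let $f$ be the density of $Y=X+\sqrt\nu G$. Put $\xi=-\nabla\ln f$, $H=\nabla\xi(Y)$ and $\mathcal J_X(\nu)=\mathbb E\,\xi(Y)\xi(Y)^\top$. Then
$$H=\frac I\nu-\frac{\operatorname{Cov}(X\mid Y)}{\nu^2},\qquad\mathbb EH=\mathcal J_X(\nu),\qquad\mathcal J_X'(\nu)=-\mathbb EH^2 .$$
For a unit vector $e$, the differential entropy $\operatorname{Ent}(X+\mathcal N(0,I-t\,ee^\top))$ has derivative $-\frac12e^\top\mathcal J_X(1)e$ at $t=0$.

**Definition.** An integrable random vector $w\in\mathbb R^n$ is *$(s,\eta)$-dominated* if $\mathbb E\varphi(w)\le\mathbb E\varphi(sG)+\eta$ for all convex 1-Lipschitz $\varphi$.

Such a vector satisfies $\mathbb E\|w\|\le s\sqrt n+\eta$. Multiplying it by a scalar multiplies both parameters by the absolute value of that scalar. The property is preserved under mixtures, averages, conditional expectations and increases of $s$.

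Both parameters add under sums, whatever the dependence between the summands. Indeed, with $\alpha_l=s_l/(s_1+s_2)$ we have $\varphi(w_1+w_2)\le\sum_l\alpha_l\varphi(w_l/\alpha_l)$, and each $\alpha_l\varphi(\cdot/\alpha_l)$ is convex and 1-Lipschitz.

### A.2 Proof of Theorem 3.1

By (2), $\operatorname{gap}(0)\le\varepsilon+\beta S^2$. We show that a stage that starts with $\operatorname{gap}(x)\le\Delta$ ends with gap at most $\Delta/2$.

Let $\bar\theta^t=\operatorname{avg}_k\theta_k^t$ and $\bar\theta^0=0$. Define
$$E^t=\sum_{s=1}^t(\bar\theta^s-\theta^s),\qquad w_k^t=\nabla L_k(x)-\nabla\mathcal R(x)-\lambda_2\sum_{s=1}^t(\theta_k^s-\bar\theta^s),$$
with $E^0=E^{-1}=0$. The $w_k^t$ average to zero. After round $t$ we have $E^t=r+\operatorname{avg}_kr_k$, so $\|E^t\|_\infty\le2\tau$. Moreover,
$$h_k^t=w_k^t+\nabla\mathcal R(x)-\hat g-\lambda_2E^t,\qquad\theta^t=\bar\theta^t-E^t+E^{t-1}.$$
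By local optimality, $L_k+\lambda_1\|\cdot\|_1$ has at $\theta_k^t$ the subgradient
$$h_k^{t-1}-\lambda_2(\theta_k^t-\theta^{t-1})=w_k^t-\lambda_2(\bar\theta^t-\bar\theta^{t-1})+e^t,$$
where $e^t=\nabla\mathcal R(x)-\hat g-\lambda_2(2E^{t-1}-E^{t-2})$. Since $\|e^t\|_\infty\le\lambda_1/4+6\lambda_2\tau=\lambda_1/2$, the subgradient inequality gives
$$L_k(\theta_k^t)-L_k(u)+\tfrac{\lambda_1}2\|\theta_k^t\|_1\le\tfrac32\lambda_1R+\langle w_k^t-\lambda_2(\bar\theta^t-\bar\theta^{t-1}),\,\theta_k^t-u\rangle.\tag{4}$$

Let $z=\operatorname{avg}_t\bar\theta^t$ and $v_k=\nabla L_k(z)-\nabla\mathcal R(z)$, so that the $v_k$ average to zero. Subtract $\langle v_k,\theta_k^t\rangle$ from both sides of (4) and average over $k$. The inner products on the right become
$$\tfrac1{\lambda_2}\operatorname{avg}_k\langle w_k^t-v_k,\,w_k^{t-1}-w_k^t\rangle+\lambda_2\langle\bar\theta^t-u,\,\bar\theta^{t-1}-\bar\theta^t\rangle.$$
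Both terms telescope in $t$, because $2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$. On the left, convexity gives
$$\operatorname{avg}_k[L_k(\theta_k^t)-\langle v_k,\theta_k^t\rangle]\ge\mathcal R(z)+\langle\nabla\mathcal R(z),\bar\theta^t-z\rangle,$$
and the last term averages to zero over $t$. With $M=\operatorname{avg}_{k,t}\|\theta_k^t\|_1$, we obtain
$$\operatorname{gap}(z)+\frac{\lambda_1M}2\le\frac\varepsilon2+\frac{3\lambda_1R}2+\frac{\lambda_2S^2}{2T}+\frac{\operatorname{avg}_k\|w_k^0-v_k\|^2}{2\lambda_2T}.$$
The vectors $w_k^0-v_k$ are the centered versions of $\nabla L_k(x)-\nabla L_k(z)$. By (1), the last numerator is therefore at most $4\beta(\Delta+\operatorname{gap}(z))$. Substituting the parameters and using $\varepsilon\le\Delta/2$ gives
$$\tfrac{31}{32}\operatorname{gap}(z)+\tfrac12\lambda_1M\le\tfrac{13}{32}\Delta .$$
Thus $\operatorname{gap}(z)\le13\Delta/31$ and $M\le13R$.

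Summing the middle identity of (3) over the rounds gives, for the final remainders,
$$\|r_k\|_1+\sum_t\|q_k^t\|_1\le\sum_t\|\theta_k^t\|_1,\qquad\|r\|_1+\sum_t\|\theta^t\|_1\le\operatorname{avg}_k\sum_t\|q_k^t\|_1.\tag{5}$$
Hence $\|E^T\|_1\le TM$ and $\|E^T\|^2\le2\tau TM$. The stage outputs $z-E^T/T$, and
$$\tfrac\beta2\|E^T/T\|^2\le\beta\tau M/T=\lambda_1M/1536\le\Delta/1600 .$$
By (2), the new gap is at most $(\sqrt{13/31}+1/40)^2\Delta<\Delta/2$.

By (5), the average number of pulses per client in each direction is at most $TM/\tau=1536\beta M/\lambda_1=O(\beta R^2/\Delta)$. The $T$ end symbols obey the same bound, since $\Delta\le4\beta R^2$. Summing bits and rounds over the geometric sequence of values of $\Delta$ proves the theorem. ∎

### A.3 Proof of Theorem 3.2

Fix a stage. Put $g_k=\nabla L_k(x)$, $\bar g=\operatorname{avg}_kg_k$, $\delta=\lambda_1/4$, $\rho=\sqrt{2\beta\Delta}$ and $\Gamma=\zeta+\rho$. By (1), $\|\bar g\|\le\rho$ and $\operatorname{avg}_k\|g_k\|^2\le\Gamma^2$. Also,
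$$1\le\rho^2/\delta^2=O(N\varepsilon/\Delta),\qquad\Gamma^2/\delta^2=O\big((N+\zeta^2R^2/\varepsilon^2)\,\varepsilon/\Delta\big),\qquad J=O(\log d).$$

It suffices for one party to learn $\tilde g$ with $\|\tilde g-\bar g\|_\infty\le\delta/4$. That party then distributes $\hat g=Q_{\delta/2}(\tilde g)$. On the support of $\hat g$ we have $|\tilde g(i)|\le2|\bar g(i)|$, so by (3) this takes at most $16\rho^2/\delta^2$ pulses. Over all stages it costs $O(N\log d)$.

**(a)** Each client sends $Q_{\delta/4}(g_k)$. By (3), this takes at most $16\Gamma^2/\delta^2$ pulses on average, which suffices if $D<d$.

If $D=d$, each client instead sends the integer vector $4Q_{\delta/4}(g_k)/\delta$ modulo $2m\lceil4\rho/\delta+1\rceil+1$. The entries of the sum have absolute value at most $m(4\rho/\delta+1)$, so the server recovers the sum. This costs $O(d\log(md))$ per stage.

**(b)** Hash the coordinates into $\lceil256\rho^2/\delta^2\rceil$ buckets, with independent random signs. The signed sum of $\bar g$ over the bucket of $i$ gives an unbiased estimate of $\bar g(i)$ with variance at most $\delta^2/256$. It is $\delta/8$-accurate with probability at least $3/4$. Medians of $O(\log d)$ fresh repetitions are $\delta/8$-accurate for all $i$, except with probability $1/(3J)$.

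The bucket sums are linear in $\bar g$ and bounded by $\sqrt d\rho$. The clients round their own bucket sums to multiples of $\delta/8$ and send them modulo an integer, as in (a). Each takes $O(\log(md))$ bits.

**(c)** Let $\delta'=\delta/8$, and soft-threshold $g_1$ and $-g_2$ at level $\delta'$. The two resulting vectors are within Euclidean distance $2\rho$. The union of their supports has size at most $\min\{d,2\Gamma^2/\delta'^2\}=O(D)$. Multiply them by $d/\delta'$ and round to the nearest integer vectors $p,q$. Then
$$\|p-q\|_1\le d\ell\quad\text{for a known positive integer }\ell=O(\sqrt D\,\rho/\delta).$$
It suffices for client 2 to learn some $a\in\mathbb Z^d$ with $\|a-p\|_\infty\le d$, because $\tilde g=(\delta'a/d+g_2)/2$ then has error at most $3\delta'/2<\delta/4$.

Work in $\mathbb Z_K^d$, where $K=2d(\ell+1)+1$, with the cyclic $\ell_1$ distance $|\cdot|$. Put $\omega(y)=(2d)^{-|y|/d}$ and $F=(2d)^{2\ell}$. A random *table* assigns an independent standard exponential variable $E_a$ to each point $a$. The score of $a$ at $y$ is $E_a/\omega(y-a)$, and the lowest score wins.

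Call the table *good for $p$* if the winner at $p$ is within cyclic $\ell_\infty$ distance $d$ of $p$, and every other score is more than $F$ times larger. Moving from $p$ to $q$ changes each score by a factor of at most $\sqrt F$. A good table therefore has the same winner at $q$.

A given $a$ wins at $p$ with this margin with probability
$$\frac{\omega(p-a)}{\omega(p-a)+F\sum_{a'\ne a}\omega(p-a')}\ge\frac1F\cdot\frac{\omega(p-a)}{\sum_y\omega(y)} .$$
The normalized weights form a product measure. Under it, each coordinate exceeds $d$ in absolute value with probability at most $1/(2d)$, since moving such a value $d$ steps toward zero is injective and multiplies its weight by $2d$. Hence a table is good for $p$ with probability at least $1/(2F)$.

By a union bound, some fixed list of $\lceil2F(d\ln K+1)\rceil$ tables contains a good table for every $p$. Client 1 sends the index of one through the server, using $O(\ell\log d)$ bits. Client 2 computes the winner at $q$ and takes its unique lift within $\ell_\infty$ distance $d(\ell+1)$ of $q$. This is the required $a$. The values of $\ell$ sum to $O(\sqrt{ND})$ over the stages. ∎

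### A.4 Proof of Theorem 4.1(a) and (b)

**Proof of (a).** Let $n=\lfloor N/17\rfloor$. The Gilbert–Varshamov bound gives a set $\mathcal U\subset\{\pm R/n\}^n\subset\mathbb R^d$ of size at least $e^{n/8}$ with Hamming distances at least $n/4$. Its Euclidean distances are at least $R/\sqrt n>4\sqrt{\varepsilon/\beta}$.

For $u\in\mathcal U$, give $\lceil m/2\rceil$ clients the loss $\frac\beta2\|\theta-u\|^2$, and give the remaining clients, at least $m/3$ of them, the loss zero. Then (A3) holds with $\zeta=0$. A correct output is within $2\sqrt{\varepsilon/\beta}$ of $u$, so it determines $u$.

Fix a random string for which the protocol succeeds within budget on at least $2/3$ of $\mathcal U$. In each such run, at least half of the zero-loss clients receive at most $6B$ bits. So one fixed zero-loss client identifies at least $|\mathcal U|/3$ values of $u$ from at most $6B$ bits. Thus $2^{6B+1}\ge e^{n/8}/3$. ∎

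Part (a) implies (b) and (c) when $D<2N$. From now on assume $D\ge2N$, so that
$$\zeta^2\ge D\varepsilon^2/(2R^2).\tag{6}$$
Let $\mathbb B$ be the centered Euclidean ball of radius $r$ in $\mathbb R^n\subset\mathbb R^d$. The *deficiency* of a compact set $A\subset\mathbb B$ is $\ln(\operatorname{vol}\mathbb B/\operatorname{vol}A)$.

The first lemma turns a protocol into a geometric object.

**Lemma A.1.** *Let $n\le d$ and $0<r\le\zeta$. A deterministic protocol of cost $B$ yields compact sets $A_1,\dots,A_p\subset\mathbb B$, with $m/6\le p\le m/2$ and deficiencies at most $6B$, such that no $v\in\frac1m\sum_j(A_j-A_j)$ satisfies*
$$\|v\|<\sqrt{\beta\varepsilon}\quad\text{and}\quad\|v\|_\infty>\varepsilon/R.\tag{7}$$

*Proof.* The function $\Phi(\theta)=\frac\beta2\operatorname{dist}(\theta,\{\|\cdot\|_1\le R\})^2$ is convex and $\beta$-smooth. For $a_j,b_j\in\mathbb B$, give the $j$th pair of clients the losses $\Phi+\langle a_j,\cdot\rangle$ and $\Phi-\langle b_j,\cdot\rangle$. An unpaired client gets $\Phi$. With $v=\frac1m\sum_j(a_j-b_j)$,
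$$\mathcal R=\Phi+\langle v,\cdot\rangle,\qquad\min\mathcal R=-R\|v\|_\infty-\|v\|^2/(2\beta).$$
A vertex of the $\ell_1$ ball has value $-R\|v\|_\infty$, so (A2) holds if $\|v\|^2\le\beta\varepsilon$. The gradients $\nabla L_k(\theta_*)$ are the clients' linear terms minus their mean, so (A3) holds.

The inputs with $b_j=a_j$ for all $j$ are admissible and produce at most $2^{mB}$ transcripts. Each client's messages depend only on its own input and on earlier messages. Hence the tuples $(a_j)$ with a given transcript form a product $\prod_jA_j$, and every choice of $a_j,b_j\in A_j$ produces that same transcript.

Suppose that one such choice satisfies (7). Swapping all $a_j$ and $b_j$ replaces $v$ by $-v$. Both instances are admissible, and the server outputs the same $\hat\theta$ on them. Their gaps sum to at least $2\Phi(\hat\theta)+2R\|v\|_\infty>2\varepsilon$, a contradiction.

Condition (7) is open, so we may replace each $A_j$ by its closure. The closed products cover $\mathbb B^{\lfloor m/2\rfloor}$, so one of them has total deficiency at most $mB$. At most $m/6$ of its $\lfloor m/2\rfloor\ge m/3$ factors have deficiency above $6B$. We discard those, which is allowed because $0\in A_j-A_j$. ∎

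The next lemma describes what a single difference set contains.

**Lemma A.2.** *Let $r=16\delta\sqrt n$, let $A\subset\mathbb B$ be compact with deficiency at most $K$, and put $\chi=16(K+2)/n$. There are random vectors $W_1,\dots,W_n\in A-A$ with*
$$\|\mathbb EW_i\|\le\delta,\qquad\mathbb E\|W_i\|^2\le\delta^2(1+\chi\sqrt n)^2,$$
$$\operatorname{avg}_i\mathbb EW_i(i)\ge\delta(\tfrac34-\chi),\qquad\operatorname{avg}_i\mathbb EW_i(i)^2\le\delta^2(1+\chi)^2.$$

*Proof.* Let $a(x)$ be the point of $A$ nearest to $x$, which is unique almost everywhere, and let $y(x)=x-a(x)$. Let $f$ be the probability density on $\mathbb R^n$ proportional to $e^{-\kappa\|y(x)\|}$, where $\kappa=4n/r=\sqrt n/(4\delta)$.

The normalizing constant is at least $\operatorname{vol}A$. Since $\|y(x)\|\ge\operatorname{dist}(x,\mathbb B)$,
$$\int e^{-\kappa\|y\|/2}\le\operatorname{vol}\mathbb B\int_0^\infty\tfrac\kappa2e^{-\kappa t/2}(1+t/r)^n\,dt\le2\operatorname{vol}\mathbb B .$$
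Thus $\int fe^{1+\kappa\|y\|/2}\le e^{K+2}$. The function $\ln^2$ is concave on $[e,\infty)$, so Jensen's inequality gives
$$\Big(\int f\|y\|^2\Big)^{1/2}\le\frac{2(K+2)}\kappa=\frac{\delta\chi\sqrt n}2.\tag{8}$$

Put $f_i(x)=\min_{0\le t\le\delta}f(x+te_i)$. Then $1\ge\int f_i\ge1-\delta\int|\partial_if|$. Since $\sum_i|\partial_if|\le\kappa\sqrt n f$, we get $\operatorname{avg}_i\int f_i\ge3/4$. Draw $x$ from the sub-probability density $f_i$ and set
$$W_i=a(x+\delta e_i)-a(x)=\delta e_i-y(x+\delta e_i)+y(x).$$
With the remaining probability set $W_i=0$. Both $x$ and $x+\delta e_i$ have densities at most $f$. The last three claims therefore follow from (8) by the Minkowski and Cauchy–Schwarz inequalities.

For the first claim, note that $a$ is almost everywhere the gradient of the convex function $\max_{b\in A}(\langle b,x\rangle-\|b\|^2/2)$. Its mollifications $a_s$ are uniformly bounded and have positive semidefinite Jacobians. Integrating by parts and letting $s\to0$ gives
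$$M_s:=\int f\,\nabla a_s\ \longrightarrow\ -\int a\,\nabla f^\top=I-\kappa\int_{y\ne0}f\,\frac{yy^\top}{\|y\|}\preceq I .$$
We have $f_i(x-te_i)\le f(x)$ for $0\le t\le\delta$. For a unit vector $e$, Cauchy–Schwarz gives
$$\int f_i(x)\langle e,a_s(x+\delta e_i)-a_s(x)\rangle\,dx=\int_0^\delta\!\!\int f_i(x-te_i)\,e^\top\nabla a_s(x)e_i\,dx\,dt\le\delta\sqrt{e^\top M_se\cdot e_i^\top M_se_i}.$$
Letting $s\to0$ yields $\langle e,\mathbb EW_i\rangle\le\delta$. ∎

**Proof of (b).** Take $\delta=25\varepsilon/R$, $n=\lfloor D/320000\rfloor$ and $r=16\delta\sqrt n$. By (6), $r\le\zeta$. Apply Lemma A.2 with $K=6B$ to the sets of Lemma A.1. If $\chi>1/4$, then $B\ge cD$. So assume $\chi\le1/4$.

Draw $i$ uniformly. Given $i$, draw the vectors $W_i^{(j)}\in A_j-A_j$ independently, and put $v=\frac1m\sum_jW_i^{(j)}$. With $\alpha=p/m\in[\frac16,\frac12]$,
$$\mathbb Ev(i)\ge\frac{\alpha\delta}2,\qquad\mathbb Ev(i)^2\le\Big(\frac{5\alpha\delta}4\Big)^2,\qquad\mathbb E\|v\|^2\le\frac{\delta^2}4+\frac{\delta^2(1+\chi\sqrt n)^2}{2m}.$$
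By the Paley–Zygmund inequality, $v(i)\ge\delta/24>\varepsilon/R$ with probability at least $1/25$. On that event, Lemma A.1 forces $\|v\|^2\ge\beta\varepsilon=N\delta^2/625$. Therefore
$$\frac N{15625}\le\frac14+\frac{(1+\chi\sqrt n)^2}{2m}.$$
Since $N\ge N_0$, this gives $\chi\sqrt n\ge c\sqrt{mN}$, and hence $B\ge c\sqrt{mND}$. ∎

### A.5 Proof of Theorem 4.1(c)

We prove the following geometric statement. It can be read as an approximate Euclidean relative of Bogolyubov's lemma on iterated difference sets.

**Theorem A.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge C_0$ and $r=s\sqrt n$, and let $A_j\subset\mathbb B$ be at least $C_0\ln^2n$ compact sets of deficiency at most $c_0n/\ln n$. Then there are $V_1,\dots,V_n\in\sum_j(A_j-A_j)$ with $\|V_i\|\le s$ and $\operatorname{avg}_iV_i(i)\ge s/4$.*

The proof alternates between two steps. The first replaces a dominated vector by an average of Gaussians. Probability spaces are extended whenever needed.

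**Lemma A.4.** *If $w$ is $(s,\eta)$-dominated and $\eta'>\eta$, there are standard Gaussian vectors $G_1,\dots,G_{16}$, in general dependent, such that $w-\frac s{16}\sum_lG_l$ is $(s/4,\eta')$-dominated.*

*Proof.* Take $s=1$. Let $\tilde w$ be the conditional expectation of $w$ on a finite partition, fine enough that $\mathbb E\|w-\tilde w\|\le(\eta'-\eta)/2$. Then $\tilde w$ is $(1,\eta)$-dominated. Say it equals $w_i$ on the $i$th cell, which has probability $p_i>0$.

Over affine functions $\ell_i(x)=\langle a_i,x\rangle+b_i$ with $\|a_i\|\le\Lambda$, minimize
$$F=\mathbb E\ln\sum_ip_ie^{\ell_i(G)}-\sum_ip_i\ell_i(w_i).$$
A minimizer exists: we may normalize $\max_ib_i=0$, and then $F\ge-\sum_ip_ib_i-\text{const}$.

Put $\pi_i=p_ie^{\ell_i}/\sum_jp_je^{\ell_j}$. Stationarity in $b_i$ gives $\mathbb E\pi_i(G)=p_i$. Thus $\pi_i/p_i$ is a log-concave probability density with respect to the Gaussian measure. Call its mean $m_i$. Since $\nabla_{a_i}F=p_i(m_i-w_i)$, optimality in $a_i$ gives $\langle a_i,m_i-w_i\rangle=-\Lambda\|m_i-w_i\|$.

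Nonnegativity of relative entropy gives $\ln\sum_ip_ie^{\ell_i}\le\sum_i\pi_i\ell_i$. Hence $F\le-\Lambda\sum_ip_i\|m_i-w_i\|$. On the other hand, domination applied to the $\Lambda$-Lipschitz function $\max_i\ell_i$ gives $F\ge\ln\min_ip_i-\Lambda\eta$. For large $\Lambda$ we conclude that
$$\sum_ip_i\|m_i-w_i\|\le(\eta+\eta')/2.$$

On the $i$th cell, draw $G_1,\dots,G_{16}$ independently with density $\pi_i/p_i$. Each $G_l$ is standard Gaussian, because $\sum_i\pi_i=1$. By (F1), applied to one summand at a time, $m_i-\operatorname{avg}_lG_l$ is conditionally $(1/4,0)$-dominated. Replacing $m_i$ by $w$ adds a vector of expected norm at most $\eta'$. ∎

The second step replaces a Gaussian by an element of a sumset. Put $b=2^{-7}$ and $\mu=b^2/2$. Let $P=O(\ln n)$ be the least integer with
$$\pi_0:=ne^{-3\mu P/8}\le2^{-14}/\sqrt n .$$

**Lemma A.5.** *Let $X_j$ take values in compact sets $A_j$, for $j\le P$, and suppose that $\sum_j\mathcal J_{X_j}(1)\preceq\mu PI$. Then $G$ can be coupled with a vector $V\in\sum_j(A_j-A_j)$ so that $G-V/(16\sqrt P)$ is $(\frac14,\frac1{16})$-dominated.*

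*Proof.* Independently for each $j$, draw $\nu_j$ uniformly from $[1,2]$, and let $Y_j,\xi_j,H_j$ be as in (F3) with noise variance $\nu_j$. By (F3),
$$H_j\preceq I,\qquad0\preceq\mathbb EH_j\preceq\mathcal J_{X_j}(1),\qquad\mathbb EH_j^2=\mathcal J_{X_j}(1)-\mathcal J_{X_j}(2)\preceq\mathcal J_{X_j}(1).$$
Apply (F2) to $H_j-\mathbb EH_j$ with $v=\mu P$. It shows that $\bar H=\operatorname{avg}_jH_j\preceq b^2I$ outside an event $\mathcal E$ of probability at most $\pi_0$.

We claim that $W=P^{-1/2}\sum_j\xi_j(Y_j)$ is $(b,\pi_0\sqrt n/b)$-dominated. By mollification, it suffices to test smooth convex 1-Lipschitz functions $\varphi$ with bounded Hessian. Put $W_\alpha=W\cos\alpha+bG'\sin\alpha$, where $G'$ is an independent standard Gaussian. Integration by parts in each $Y_j$ and in $G'$ gives
$$\frac d{d\alpha}\mathbb E\varphi(W_\alpha)=\sin\alpha\cos\alpha\ \mathbb E\operatorname{tr}\big[(b^2I-\bar H)\nabla^2\varphi(W_\alpha)\big]\ge-\sin\alpha\cos\alpha\ \mathbb E\big[1_{\mathcal E}\operatorname{tr}\nabla^2\varphi(W_\alpha)\big].$$
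Averaging over $G'$ alone,
$$b\sin\alpha\ \mathbb E_{G'}\operatorname{tr}\nabla^2\varphi(W_\alpha)=\mathbb E_{G'}\langle G',\nabla\varphi(W_\alpha)\rangle\le\sqrt n .$$
So the derivative is at least $-\pi_0\sqrt n\cos\alpha/b$. Integrating over $[0,\pi/2]$ proves the claim.

Now run independent Langevin diffusions $dY_j^t=-\xi_j(Y_j^t)\,dt+\sqrt2\,dB_j^t$, started at $Y_j^0=Y_j$, until time $128$. The drift is Lipschitz by (F3), and given $\nu_j$ each diffusion is stationary.

Sample $X_j'\in A_j$ from the posterior of $X_j$ at the observation $Y_j^0$, and $X_j''\in A_j$ from the posterior at $Y_j^{128}$. Given $\nu_j$, both $Y_j^0-X_j'$ and $Y_j^{128}-X_j''$ have law $\mathcal N(0,\nu_jI)$. Put $V=\sum_j(X_j''-X_j')$, and define the standard Gaussian $G$ by $16\sqrt P\,G=\sqrt2\sum_jB_j^{128}$. Then
$$16\sqrt P\,G-V=\sum_j(Y_j^{128}-X_j'')-\sum_j(Y_j^0-X_j')+\int_0^{128}\sum_j\xi_j(Y_j^t)\,dt .$$
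Each of the first two sums is $(\sqrt{2P},0)$-dominated. At every time, the integrand has the law of $\sqrt P\,W$. The integral is thus dominated with parameters $128\,b\sqrt P=\sqrt P$ and $128\sqrt P\,\pi_0\sqrt n/b\le\sqrt P$. Add the parameters, divide by $16\sqrt P$, and use $2\sqrt2+1<4$. ∎

**Proof of Theorem A.3.** Let $L=\lceil\log_2(8\sqrt n)\rceil$. We use $16PL=O(\ln^2n)$ of the sets, arranged in levels $\ell=0,\dots,L-1$. Each level has 16 groups of $P$ sets. Put $s_\ell=2^{-\ell}s$, and give each set of level $\ell$ the scale $\sigma_j=s_\ell/(256\sqrt P)$. Then $\sum_j\sigma_j^2\le s^2/3072$. Let $X_j$ be uniform on $A_j$.

*Choice of coordinates.* We first find one linear change of variables in which Lemma A.5 applies to all groups. Over symmetric matrices $0\prec U\preceq I$, maximize
$$\Psi(U)=\frac{\mu P}2\ln\det U-\sum_j\operatorname{Ent}(X_j+\sigma_jU^{1/2}G).$$
Each entropy is continuous in $U$ and at least $\ln\operatorname{vol}A_j$. So $\Psi\to-\infty$ as $\det U\to0$, and a maximizer $U$ exists.

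For a unit vector $e$, the matrices $U^{1/2}(I-t\,ee^\top)U^{1/2}$ are feasible for $0\le t<1$. Differentiating at $t=0$ with (F3) gives
$$\sum_j\mathcal J_{\tilde X_j}(1)\preceq\mu PI,\qquad\text{where }\tilde X_j=U^{-1/2}X_j/\sigma_j.\tag{9}$$

The Gaussian maximum-entropy bound and Stirling's formula give
$$\operatorname{Ent}(X_j+\sigma_jG)\le\tfrac n2\ln\big(2\pi e(s^2+\sigma_j^2)\big)\le\ln\operatorname{vol}\mathbb B+\ln n+\frac{n\sigma_j^2}{2s^2}.$$
With $K=c_0n/\ln n$, the inequality $\Psi(U)\ge\Psi(I)$ therefore implies
$$-\ln\det U\le\frac{32L(K+\ln n)}\mu+\frac n{3072\,\mu P}\le\frac{2n}3,$$
provided that $c_0$ is small and $C_0$ is large. Since $x\ge1+\ln x$, it follows that $\operatorname{tr}U^{1/2}\ge2n/3$.

*Correction across scales.* Fix $i$, and let $w_0=\pm\frac34se_i$ with a fair random sign. This vector is $(s,0)$-dominated, because $\mathbb E[G\mid\operatorname{sign}G(i)]=\pm\sqrt{2/\pi}\,e_i$ and $\sqrt{2/\pi}>3/4$.

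Suppose that $w_\ell$ is $(s_\ell,\eta_\ell)$-dominated. Take $G_1,\dots,G_{16}$ from Lemma A.4. By (9), Lemma A.5 applies to the vectors $\tilde X_j$ in the $l$th group of level $\ell$. Rescale its coupling by $16\sqrt P\sigma_j=s_\ell/16$. This attaches to $G_l$ a vector $V^{(l)}\in U^{-1/2}\sum_{j\in\text{group}}(A_j-A_j)$ such that $\frac{s_\ell}{16}G_l-V^{(l)}$ is $(s_\ell/64,\,s_\ell/256)$-dominated.

Adding parameters, $w_{\ell+1}=w_\ell-\sum_lV^{(l)}$ is $(s_{\ell+1},\eta_{\ell+1})$-dominated, where $\eta_{\ell+1}$ can be any prescribed number above $\eta_\ell+s_\ell/16$. Since $\sum_{\ell<L}s_\ell<2s$, we can arrange that $\eta_L\le s/8$. Then
$$\mathbb E\|w_L\|\le s_L\sqrt n+s/8\le s/4 .$$

Hence some outcome has $\|w_L\|\le s/4$. The sumset is symmetric, so it contains a vector $V_i$ with $\|U^{-1/2}V_i-\frac34se_i\|\le s/4$. As $U\preceq I$, we obtain $\|V_i\|\le s$ and
$$\operatorname{avg}_iV_i(i)\ge\frac{3s}{4n}\operatorname{tr}U^{1/2}-\frac s4\ge\frac s4 .\qquad∎$$

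**Proof of Theorem 4.1(c).** Put
$$\bar p=\lceil C_0\ln^2D\rceil,\qquad s=50\bar p\,\varepsilon/R,\qquad n=\lfloor D/(5000\bar p^2)\rfloor,\qquad r=s\sqrt n .$$
Then $r\le\zeta$ by (6), and $n\ge C_0$ because $D\ge N_0$. Assume $m\ge6\bar p$, and suppose that $6B\le c_0n/\ln n$.

Split the sets of Lemma A.1 into as many disjoint batches of size $\bar p$ as possible. The number of batches lies between $m/(12\bar p)$ and $m/(2\bar p)$. Apply Theorem A.3 to each batch. For some $i$, the vector $v=\frac1m\sum_{\text{batches}}V_i$ satisfies
$$v(i)\ge\frac s{48\bar p}>\frac\varepsilon R,\qquad\|v\|\le\frac s{2\bar p}=\frac{25\varepsilon}R<\sqrt{\beta\varepsilon},$$
where the last inequality uses $N>625$. This contradicts Lemma A.1. Hence $B>c_0n/(6\ln n)\ge cD/\log^5D$. ∎

### A.6 Discussion on the Assumptions

Assumption (A2) asks only for a near-optimal model in the $\ell_1$ ball. When $\zeta\le\beta R$, Theorem 4.1(c) also holds under the classical assumption that an exact minimizer lies in the ball. To see this, run its proof with $R/2$ in place of $R$, which changes $N$ and $D$ by at most a factor of four. The instances used have either $v=0$ or $\|v\|_1\le\sqrt n\|v\|<\zeta/2$. They therefore have a minimizer of $\ell_1$-norm at most $R/2+\|v\|_1/\beta\le R$. The instances of part (a) already have their minimizer in the ball. We make no such claim for part (b).

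Our optimality claims concern bits. The round count in Theorem 3.1 matches the guarantee of accelerated gradient descent with dense messages. When only $R$ is known, dense first-order methods over the $\ell_1$ ball can use $\tilde O(N^{1/3})$ rounds (Loginov et al., 2026). We do not know whether that many rounds suffice at the bit costs of Table 1.
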